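# Sparsity of the General Proximal Step: From Hanner Norms to the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many atoms a proximal gradient step creates when its proximity term is measured in the same atomic norm as the regularizer. For linearly independent atoms the answer is known to be one. We show that the step can always be built from the active face and the linear minimization oracle if and only if the unit ball is a Hanner polytope. We then consider the nuclear norm, whose atoms may rotate. Over positive semidefinite matrices, an exact step needs to raise the rank by at most one. Over general matrices, a rank-one input can force a rank proportional to the dimension. Nevertheless, from an input of rank $r$, the worst-case rank needed to achieve a $1-\varepsilon$ fraction of the optimal model decrease is $\Theta(r\log^2(1/\varepsilon))$, with no dependence on the dimension or the data.

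## 1 Introduction

Many structured estimation problems take the form

$$F^\star=\min_{x}\big\{F(x):=f(x)+g(x)\big\},\tag{1}$$

where $f$ is smooth and convex, and $g$ penalizes or constrains an atomic norm $\|\cdot\|$. El Halabi, Hsieh, Vu, Nguyen and Cevher [4] study the general proximal gradient method (GPM), which iterates $x^{k+1}\in\operatorname{prox}_g(x^k,\nabla f(x^k),L)$ with

$$\operatorname{prox}_g(u,z,L):=\arg\min_x\ \langle z,x\rangle+\frac L2\|x-u\|^2+g(x).\tag{2}$$

Suppose that the norm in (2) matches the norm in $g$, and that its atoms are linearly independent up to sign. They show that a greedy algorithm then solves (2) and activates at most one new atom. GPM thus has the rates of a proximal method and the sparse iterates of Frank–Wolfe (FW). Related $\ell_1$ steps appear in [13, 7, 16].

Up to a change of basis, however, this covers only the $\ell_1$-norm. Recent analyses of such steps in general norms, e.g., [15], count oracle calls without describing the sparsity of the output. This leaves a basic question: *for which atomic norms is the matched proximal step sparse, and how sparse is it?* To our knowledge, it has not been studied. We give the following answers.

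- We determine all norms for which the step is a convex combination of a point of the active face and an FW atom. They are the iterated $\ell_1/\ell_\infty$ sums, and we give an exact algorithm for all of them (cf. Sect. 3).
- We prove that, for positive semidefinite priors, the exact nuclear-norm step needs to raise the rank by at most one. We also reduce its computation to a small explicit subspace (cf. Sect. 4.1).
- We show that this fails for the nuclear-norm ball and penalty. There we determine the worst-case rank of an approximate step up to absolute constants, jointly in the input rank and the accuracy (cf. Sect. 4.2).

### 1.1 Preliminaries and notation

Let $B$ be the unit ball of $\|\cdot\|$, and let $\|\cdot\|_*$ be the dual norm. The *atoms* are the extreme points of $B$. We write $\operatorname{face}(u)$ for the smallest face of $B$ containing $u$, and $\operatorname{LMO}(z)=\arg\min_{x\in B}\langle z,x\rangle$.

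A prior is *radial* if $g=\varphi(\|\cdot\|)$ with $\varphi$ proper, convex, lower semicontinuous and nondecreasing on $[0,\infty)$. Examples are the penalty $\lambda\|\cdot\|$ and the indicator $\iota_{\lambda B}$. We always assume $u\in\operatorname{dom}g$, and normalize the objective of (2) as

$$Q(x)=\langle z,x-u\rangle+g(x)-g(u)+\frac L2\|x-u\|^2 .$$

Thus $\min Q\le Q(u)=0$. We call $x$ an *$\varepsilon$-approximate step* if $Q(x)\le(1-\varepsilon)\min Q$.

For matrices, $\|\cdot\|$ always denotes the nuclear norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The positive and negative parts of a symmetric matrix $D$ are $D_\pm\succeq0$. The Euclidean norm of a vector is $|\cdot|$. The remaining proofs are in the Appendix.

## 2 An exchange argument: Warm-up

Our upper bounds split a point into a simple part and a remainder, and then trade the whole remainder for one atom.

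**Definition 1.** *Fix $u$ and $\rho\ge1$. A point $w$ is a $\rho$-core of $x$ if*

$$\|w\|+\|x-w\|=\|x\|\qquad\text{and}\qquad\|w-u\|+\|x-w\|\le\rho\|x-u\|.$$

**Lemma 1.** *Let $g$ be radial, $x^\star\in\operatorname{prox}_g(u,z,L)$ and $a\in\operatorname{LMO}(z)$. If $w$ is a $\rho$-core of $x=u+\rho^{-2}(x^\star-u)$, then $x'=w+\|x-w\|a$ satisfies $Q(x')\le\rho^{-2}\min Q$.*

*Proof.* We have $\langle z,x'\rangle\le\langle z,x\rangle$, $\|x'\|\le\|x\|$ and $\|x'-u\|\le\rho^{-1}\|x^\star-u\|$. Hence $g(x')-g(u)\le g(x)-g(u)\le\rho^{-2}(g(x^\star)-g(u))$. Each of the three terms of $Q(x')$ is therefore at most $\rho^{-2}$ times the corresponding term of $Q(x^\star)$. □

For the $\ell_1$-norm, the coordinate-wise median of $0$, $u$ and $x$ is a 1-core supported inside the support of $u$. This recovers the sparsity observed in [4].

## 3 Proximal steps that keep their atoms

A *Hanner norm* is one that, in some basis, is built from the absolute value by repeatedly forming $\|x_1\|+\|x_2\|$ or $\max\{\|x_1\|,\|x_2\|\}$ on direct sums [9]. The $\ell_1/\ell_\infty$ group norm with disjoint groups is an example. Another is $\max_j\|x_{G_j}\|_1$ for a partition $(G_j)$. This is the $\ell_\infty$-latent group Lasso norm whose overlapping groups are all the transversals of the partition.

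**Theorem 1.** *For any norm on $\mathbb R^p$ and $g=\iota_B$, the following are equivalent.*

1. *For all $u$ with $\|u\|=1$, all $z$ and all $L>0$, the set $\operatorname{prox}_g(u,z,L)$ meets $\operatorname{conv}(\operatorname{face}(u)\cup\operatorname{LMO}(z))$.*
2. *The norm is a Hanner norm.*

The ball is not assumed to be a polytope, and statement 1 allows arbitrary reweighting within the active face. The proof derives from statement 1 the intersection property of balls studied by Hanner [9] and Lima [12], and then applies the classification of Hansen and Lima [10].

For Hanner norms and $\|u\|=1$, the proof yields a step $u+\sigma(a-d)$ with $a\in\operatorname{LMO}(z)$ and $d\in\operatorname{face}(u)$. This is a pairwise FW step [11] whose away direction may involve many atoms. It can be found quickly.

**Proposition 1.** *Let a Hanner norm on $\mathbb R^p$ be given by a binary tree of depth $H\ge1$, and let $g=\iota_{\lambda B}$. A point of $\operatorname{prox}_g(u,z,L)$ can be computed exactly in $O(pH)$ arithmetic operations.*

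Mixed norms with a bounded number of levels have trees of depth $O(\log p)$. For them we obtain the $O(p\log p)$ cost that [4] achieves for the $\ell_1$-norm.

## 4 Proximal steps in the nuclear norm

By Theorem 1, a nuclear-norm step cannot in general keep its atoms. The relevant question is then whether their *number*, the rank, stays small.

### 4.1 Positive semidefinite priors

In this section, matrices are symmetric $n\times n$ and

$$g(X)=\varphi(\operatorname{tr}X)+\iota_{\{X\succeq0\}}(X),\tag{3}$$

with $\varphi$ proper, convex and lower semicontinuous. This includes the indicator of the spectrahedron $\{X\succeq0:\operatorname{tr}X=1\}$. Let $v$ be a unit eigenvector of $Z$ for $\lambda_{\min}(Z)$.

**Theorem 2.** *Let $g$ be as in (3) and $\operatorname{rank}U=r$. Then $\operatorname{prox}_g(U,Z,L)$ contains a matrix $W+\tau vv^T$ with $W\succeq0$, $\operatorname{rank}W\le r$ and $\tau\ge0$. If $\lambda_{\min}(Z)$ is simple, every element of $\operatorname{prox}_g(U,Z,L)$ has this form.*

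We can also locate the rotated atoms in advance. Choose $\Lambda>0$ such that $M=(Z-\lambda_{\min}(Z)I)/\Lambda\preceq I$. For an integer $\ell\ge1$, let $\mathcal K_\ell$ be the span of $v$ and of the ranges of

$$M^{i-1}U,\qquad (M+2^{1-j}I)^{-i}U\qquad(1\le i\le\ell,\ \ 0\le j\le\ell).$$

Its dimension is at most $1+r\ell(\ell+2)$.

**Proposition 2.** *Let $g$ be the indicator of the spectrahedron. The minimum of $Q$ over matrices with range in $\mathcal K_\ell$ is at most $\min Q+3(\Lambda+2L)2^{-\ell}$, and it is attained at rank at most $r+1$.*

The step therefore reduces to one extreme eigenvector, $O(r\ell^2)$ shifted linear systems and matrix-vector products, and a semidefinite program whose size is independent of $n$. The proof uses the fact that nuclear distance on the positive semidefinite cone can be computed atom by atom.

**Lemma 2.** *Any $U,X\succeq0$ admit decompositions $U=\sum_{i=1}^n a_ia_i^T$ and $X=\sum_{i=1}^n b_ib_i^T$ with $\sum_i\|b_ib_i^T-a_ia_i^T\|=\|X-U\|$.*

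Transport costs between rank-one decompositions are studied in [2], where matched atoms carry equal weights. Lemma 2 allows $|a_i|\ne|b_i|$.

### 4.2 General matrices

Let $R(r,\varepsilon)$ be the least $k$ with the following property: for all matrix sizes, all radial priors, all $Z$ and $L$, and all $U$ of rank at most $r$, there is an $\varepsilon$-approximate step of rank at most $k$.

For the Euclidean proximity operator, the analogous quantity is infinite for every $\varepsilon<1$. Indeed, take $g=\|\cdot\|$, $U=0$ and $Z=-2I_n$. The Euclidean model is at least $\sum_i(L\sigma_i^2/2-\sigma_i)$, with equality for $X\succeq0$. Rank $k$ thus achieves only a fraction $k/n$ of the optimal decrease. Our main result shows that the matched step behaves differently.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for all $r\ge1$ and $0<\varepsilon\le1/2$,*

$$c_1\,r\log^2(1/\varepsilon)\ \le\ R(r,\varepsilon)\ \le\ c_2\,r\log^2(1/\varepsilon).$$

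*Moreover, for every even $n$ there is an $n\times n$ instance with $\operatorname{rank}U=1$ in which every exact step has rank at least $n/4$. Both lower bounds hold for the nuclear-norm ball and for the nuclear-norm penalty, with $U\succeq0$ and $Z$ symmetric.*

For the upper bound, we lift $X$ and $X-U$ to positive semidefinite matrices and extract a large common part. The two lifts differ by a matrix of low numerical rank. That fact follows from Newman's rational approximation of $|x|$ [14], by the mechanism used for low-rank updates of matrix functions in [3]. For the lower bound, we construct an instance in which every nearly optimal symmetric matrix contains a block close to a scaled Cauchy matrix.

**Remark 1.** *A constant fraction of the decrease is much cheaper: $R(r,8/9)\le r+1$. Indeed, the rank-$r$ truncated SVD $W$ of $X$ satisfies $\|X-W\|\le\|X-U\|$. It is therefore a 3-core, and Lemma 1 applies.*

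The upper bounds in this subsection start from an exact step. We do not claim an analogue of Proposition 2 for general matrices.

### 4.3 Consequence for GPM

**Corollary 1.** *Let $\nabla f$ be $L$-Lipschitz with respect to the nuclear norm. Suppose that $F(X)-F^\star\ge\frac\mu2\operatorname{dist}(X,\arg\min F)^2$ in that norm. Then GPM with $\varepsilon$-approximate steps satisfies*

$$F(X^k)-F^\star\le\Big(1-(1-\varepsilon)\min\Big\{\frac12,\frac{\mu}{4L}\Big\}\Big)^k\big(F(X^0)-F^\star\big).$$

*The steps can be chosen so that $\operatorname{rank}X^k\le\operatorname{rank}X^0+k$, with $\varepsilon=0$ for the priors (3) and $\varepsilon=8/9$ for radial priors.*

The rate is the standard one, and the rank bound is what we add. Block FW [1] converges linearly using partial SVDs of rank at least that of the solution. Garber [5, 6] designs FW-type methods on the spectrahedron that converge linearly with rank increments of one, most recently without strict complementarity. Those steps are cheaper than ours, and we claim no gain in running time. The point of Theorem 2 is that the exact proximal step already has this rank behavior.

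## 5 Appendix

### 5.1 Proof of Theorem 1

We use the theorem of Hansen and Lima [10]: *a norm on $\mathbb R^p$ is a Hanner norm if and only if any three pairwise intersecting closed balls have a common point.*

For $g=\iota_{\lambda B}$, put

$$P_t=\lambda B\cap(u+tB),\qquad h(t)=\min_{x\in P_t}\langle z,x\rangle .$$

The function $h$ is convex and nonincreasing. As in [4, Lemma 1], $\operatorname{prox}_g(u,z,L)$ is the set of minimizers of $\langle z,\cdot\rangle$ over $P_{t^\star}$, where $t^\star$ is the unique minimizer of $h(t)+Lt^2/2$ over $t\ge0$.

**Proof that 2 implies 1.** For $0\le\sigma\le\|u\|$, let

$$I_\sigma=\{w:\|w\|=\|u\|-\sigma,\ \|u-w\|=\sigma\}=(\|u\|-\sigma)B\cap(u+\sigma B).$$

We claim that, for any $u,\lambda,t$ with $|\lambda-t|\le\|u\|\le\lambda+t$,

$$\lambda B\cap(u+tB)=I_\sigma+\tau B,\qquad \tau=\frac{\lambda+t-\|u\|}2,\quad\sigma=t-\tau.\tag{4}$$

The inclusion $\supseteq$ is the triangle inequality. If $x$ lies in the left side, the balls $(\lambda-\tau)B$, $u+\sigma B$ and $x+\tau B$ intersect pairwise. A common point belongs to $I_\sigma$, which proves (4).

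Now let $\lambda=\|u\|=1$. Then $t^\star\le2$, $\sigma=\tau=t^\star/2$ and $I_\sigma\subseteq(1-\sigma)\operatorname{face}(u)$. Minimizing $\langle z,\cdot\rangle$ over each summand in (4) gives statement 1.

**Proof that 1 implies 2.** Here $\lambda=1$. We first note that, for every unit $u$, every $z$ and every $t>0$,

$$\text{some minimizer of }\langle z,\cdot\rangle\text{ over }P_t\text{ lies in }\operatorname{conv}(\operatorname{face}(u)\cup\operatorname{LMO}(z)).\tag{5}$$

This is trivial if $h(t)=-\|z\|_*$. Otherwise $h$ has a subgradient $s<0$ at $t$, and we apply statement 1 with $L=-s/t$, for which $t^\star=t$.

*Step 1: $B$ is a polytope.* Let $u$ be an atom and $0<t<2$. Let $\alpha$ and $\beta$ be the support functions of $P_t-u$ and $B-u$, so that $0\le\alpha\le\beta$.

The set $\{\beta=0\}$ is the normal cone of $B$ at $u$, a nonzero pointed convex cone. Its complement $\Omega$ is open. It is star-shaped about the negative of any nonzero normal, and hence connected.

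At almost every $y\in\Omega$, both $\alpha$ and $\beta$ are differentiable, and their gradients are the unique maximizers. There, (5) with $z=-y$ gives $\nabla\alpha(y)=\gamma\nabla\beta(y)$ for a scalar $\gamma$. Euler's identity gives $\gamma=\alpha(y)/\beta(y)$. So the locally Lipschitz function $\alpha/\beta$ has zero gradient almost everywhere on $\Omega$, and is constant.

Thus $P_t-u$ is a multiple of $B-u$. The largest norms in these two sets are $t$ and $2$, so

$$P_t=(1-t/2)u+(t/2)B.$$

Since this holds at every atom, we obtain:

$$\text{if $a$ is an atom, $x\in B$ and $\|x-a\|<2$, then $a\in\operatorname{face}(x)$.}\tag{6}$$

In particular, distinct atoms are at distance 2, so there are finitely many.

*Step 2: unit vectors $u,y$ with disjoint faces satisfy $\|u-y\|=2$.* Suppose that $t=\|u-y\|<2$. Then $\operatorname{face}(y)\cap P_t$ is a nonempty face of the polytope $P_t$. Let $x$ be one of its vertices.

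A nonempty open set of vectors $z$ have $x$ as their unique minimizer over $P_t$. Choose one for which $\operatorname{LMO}(z)$ is a single atom $a$. By (5), $x=(1-\gamma)w+\gamma a$ with $w\in\operatorname{face}(u)$ and $\gamma\in[0,1]$.

If $\gamma<1$, then $w\in\operatorname{face}(y)$, a contradiction. If $\gamma=1$, then $a\in\operatorname{face}(y)$ and $\|a-u\|<2$. By (6), $a\in\operatorname{face}(u)$, again a contradiction.

*Step 3: the intersection property.* This step is classical [9, 12], and we include the argument. Given $x_1,x_2$, choose $w$ of maximal norm subject to

$$\|w\|+\|x_i-w\|=\|x_i\|\qquad(i=1,2).$$

We claim that $\|x_1-w\|+\|x_2-w\|=\|x_1-x_2\|$. We may assume that both $x_i-w$ are nonzero. Let $y_i$ be their normalizations.

If $c\in\operatorname{face}(y_1)\cap\operatorname{face}(y_2)$, then $\|x_i-w-sc\|=\|x_i-w\|-s$ for small $s>0$. The point $w+sc$ is then admissible and has norm $\|w\|+s$, which is impossible. By Step 2, therefore, $\|y_1-y_2\|=2$. A functional of norm one thus takes the values $1$ and $-1$ at $y_1$ and $y_2$, which proves the claim.

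By translation, any three points $x_1,x_2,x_3$ admit a point $w$ whose distances $d_i$ to them satisfy $d_i+d_j=\|x_i-x_j\|$ for $i\ne j$. Suppose that balls of radii $r_i$ around the $x_i$ intersect pairwise. Then $d_i+d_j\le r_i+r_j$, so at most one index has $d_i>r_i$. If none does, $w$ lies in all three balls. Otherwise, moving $w$ a distance $d_i-r_i$ toward $x_i$ gives a common point. □

### 5.2 Proof of Proposition 1

At each node of the tree, with its blocks $u$ and $z$, we compute $\|u\|$, $\|z\|_*$ and the convex function

$$\psi(\sigma)=\min_{w\in I_\sigma}\langle z,w\rangle,\qquad 0\le\sigma\le\|u\|.$$

At a leaf, $\psi$ is affine. At an $\ell_1$ node, it is the infimal convolution of the children's functions $\psi_1,\psi_2$, obtained by merging their sorted slopes.

At an $\ell_\infty$ node, assume $\|u_1\|\ge\|u_2\|$. Let $\kappa=(\|u_1\|-\|u_2\|)/2$, and let $\sigma'$ be the projection of $\sigma-\kappa$ onto $[0,\|u_2\|]$. Then

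$$\psi(\sigma)=\psi_1(\sigma)+\psi_2(\sigma')-\min\{\sigma,\kappa,\|u\|-\sigma\}\,\|z_2\|_* .$$

To see this, note that the problem separates over the two blocks. For $\kappa\le\sigma\le\|u\|-\kappa$, formula (4) applies to the second block. For the other values of $\sigma$, one of its two balls contains the other.

By induction, at a node with $q$ leaves, $\psi$ has at most $2q-1$ affine pieces and is computed from the children in $O(q)$ operations.

At the root, $h(t)=\langle z,u\rangle-t\|z\|_*$ for $t\le\lambda-\|u\|$. For $|t-\lambda|\le\|u\|$, formula (4) gives $h(t)=\psi(\sigma)-\tau\|z\|_*$. For larger $t$, $h$ is constant. One scan therefore finds $t^\star$.

Retracing the recursion recovers a minimizer, again in $O(q)$ operations per node. Summing over the tree gives $O(pH)$. □

### 5.3 Proof of Theorem 2

The next lemma replaces the coordinate-wise minimum.

**Lemma 3.** *Let $A_1,A_2\succeq0$, and suppose that $A_1-A_2$ has at most $k$ positive eigenvalues. Then there is $E\succeq0$ with $E\preceq A_1$, $E\preceq A_2$ and $\operatorname{rank}(A_1-E)\le k$.*

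*Proof.* Two positive semidefinite matrices can be diagonalized by a common congruence. Take $E$ to be the entrywise minimum in that basis, and apply Sylvester's law of inertia. □

Let $X\in\operatorname{prox}_g(U,Z,L)$ and $D=X-U$. The matrix $X-D_+=U-D_-$ has at most $r$ positive eigenvalues. Apply Lemma 3 to $X$ and $D_+$, and put $W=X-E$ and $\tau=\operatorname{tr}E$. Then $W\succeq0$, $\operatorname{rank}W\le r$, and

$$\|W-U\|=\|(D_+-E)-D_-\|\le\|D\|-\tau .$$

The matrix $X'=W+\tau vv^T\succeq0$ has the same trace as $X$, and $\|X'-U\|\le\|X-U\|$. Hence

$$Q(X')-Q(X)\le\tau\lambda_{\min}(Z)-\langle Z,E\rangle\le0 .$$

So $X'$ is optimal and both inequalities are equalities. If $\lambda_{\min}(Z)$ is simple, the second equality forces $E=\tau vv^T$, that is, $X=X'$. □

### 5.4 Proof of Lemma 2

Let $D=X-U$. Since $U+D_+=X+D_-$, there is an orthogonal $2n\times2n$ matrix $O$ with

$$[\,U^{1/2},\ D_+^{1/2}\,]\,O=[\,X^{1/2},\ D_-^{1/2}\,].$$

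The CS decomposition [8] writes

$$O=\begin{pmatrix}O_1&0\\0&O_2\end{pmatrix}\begin{pmatrix}C&-S\\S&C\end{pmatrix}\begin{pmatrix}O_3&0\\0&O_4\end{pmatrix}^T,$$

where the $O_i$ are orthogonal, and $C,S$ are diagonal with $C^2+S^2=I$.

Let $a_i,p_i,b_i,q_i$ be the columns of $U^{1/2}O_1$, $D_+^{1/2}O_2$, $X^{1/2}O_3$ and $D_-^{1/2}O_4$, respectively. Then $[b_i,q_i]$ equals $[a_i,p_i]$ times a $2\times2$ rotation. Hence $b_ib_i^T-a_ia_i^T=p_ip_i^T-q_iq_i^T$, and

$$\sum_i\|b_ib_i^T-a_ia_i^T\|\le\operatorname{tr}D_++\operatorname{tr}D_-=\|D\|.$$

The triangle inequality gives the reverse bound. □

### 5.5 Proof of Proposition 2

Let $\delta=2^{-\ell}$, let $X$ minimize $Q$, and take a pair $(a,b)=(a_i,b_i)$ from Lemma 2. Note that $a$ lies in the range of $U$. Let $y$ minimize $|y|^2$ subject to

$$\langle a,y\rangle=\langle a,b\rangle,\qquad y^T(M+\delta I)y\le b^T(M+\delta I)b .$$

Then $|y|\le|b|$ and $y^TMy\le b^TMb+\delta|b|^2$. A direct computation gives

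$$\|yy^T-aa^T\|=\sqrt{(|a|^2+|y|^2)^2-4\langle a,y\rangle^2}.$$

Since $s\mapsto\sqrt{s^2-c^2}-s$ is nondecreasing for $s\ge|c|$, it follows that

$$\|yy^T-aa^T\|+|b|^2-|y|^2\le\|bb^T-aa^T\|.\tag{7}$$

Next we show that $\operatorname{dist}(y,\mathcal K_\ell)\le\delta|y|$. If $a=0$, then $y=0$. Otherwise, by the Fritz John conditions, $y$ is a multiple of $a\in\mathcal K_\ell$, or of $(M+sI)^{-1}a$ for some $s\ge\delta$. In the latter case, define $T$ as follows.

- If $s\ge2$, let $T=-M/s$.
- If $s<2$, choose $s_j=2^{1-j}$, $0\le j\le\ell$, with $s\in[s_j/2,s_j]$, and let $T=(s_j-s)(M+s_jI)^{-1}$.

In both cases $T$ has spectral norm at most $1/2$. The vector $(I-T)y$ is a multiple of $a$ in the first case, and of $(M+s_jI)^{-1}a$ in the second. Therefore $y-T^\ell y=\sum_{i<\ell}T^i(I-T)y\in\mathcal K_\ell$, as required.

Let $\bar y$ be the orthogonal projection of $y$ onto $\mathcal K_\ell$, and set

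$$X_i=\bar y\bar y^T+(|b|^2-|\bar y|^2)vv^T\succeq0 .$$

We have $\|\bar y\bar y^T-yy^T\|\le2\delta|b|^2$ and $|y|^2-|\bar y|^2\le\delta^2|b|^2$. With (7) and $Mv=0$, this gives

$$\|X_i-aa^T\|\le\|bb^T-aa^T\|+3\delta|b|^2,\qquad\langle M,X_i\rangle\le b^TMb+3\delta|b|^2 .$$

The sum $X'=\sum_iX_i$ has trace one and range in $\mathcal K_\ell$. It satisfies $\|X'-U\|\le\|X-U\|+3\delta$ and $\langle Z,X'\rangle\le\langle Z,X\rangle+3\delta\Lambda$. Both distances to $U$ are at most 2, so $Q(X')\le Q(X)+3\delta(\Lambda+2L)$.

Finally, $\mathcal K_\ell$ contains the range of $U$. The rank bound is thus Theorem 2 applied to the problem compressed to $\mathcal K_\ell$. □

### 5.6 Proof of Theorem 3: Upper bound

We use Newman's theorem [14] in the following form. *There is an absolute constant $c_0$ such that, for every $d\ge1$, some real rational function $q=p_1/p_2$ with $\deg p_1,\deg p_2\le d$ satisfies $\big||x|-q(x)\big|\le c_0e^{-\sqrt d}$ on $[-1,1]$.*

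For symmetric $A,A'$ whose eigenvalues avoid the zeros of $p_2$, we have

$$\operatorname{rank}\big(q(A)-q(A')\big)\le d\operatorname{rank}(A-A').\tag{8}$$

Indeed, write $p_1(x)p_2(y)-p_2(x)p_1(y)=(x-y)\sum_{0\le i,j<d}\beta_{ij}x^iy^j$. Then

$$p_2(A)\big(q(A)-q(A')\big)p_2(A')=\sum_{i<d}A^i(A-A')\sum_{j<d}\beta_{ij}A'^j .$$

**The lift.** For a rectangular matrix $Y$, let $\mathbf Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. For a symmetric matrix $A$ with this block structure, let $\pi(A)=2A_{12}$. Then

$$\pi(\mathbf Y_+)=Y,\qquad\operatorname{tr}\mathbf Y_+=\|Y\|,\qquad\|\pi(A)\|\le\operatorname{tr}A\quad\text{for }A\succeq0.\tag{9}$$

The two identities follow from the SVD. The inequality reduces to $2|x||y|\le|x|^2+|y|^2$ on rank-one terms.

Let $X$ be any matrix and $D=X-U$. We construct a core of $X$. If $D=0$, we take $X$ itself. Otherwise, we scale so that $\|D\|=1$, and put $T=\mathbf X_+-\mathbf D_+$.

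**The singular values of $T$.** We have $\sigma_{2r+1}(X)\le\sigma_{r+1}(D)\le1/r$. Thus $\mathbf X$ and $\mathbf D$ together have at most $6r$ eigenvalues outside $[-1/r,1/r]$. Also, $\operatorname{rank}(\mathbf X-\mathbf D)\le2r$.

Given $d$, choose $s\in[1/r,2/r]$ so that no eigenvalue of $\mathbf X/s$ or $\mathbf D/s$ is a zero of $p_2$. With $\omega(x)=(|x|-s\,q(x/s))/2$, we have

$$T=\tfrac12(\mathbf X-\mathbf D)+\tfrac s2\big(q(\mathbf X/s)-q(\mathbf D/s)\big)+\omega(\mathbf X)-\omega(\mathbf D).$$

By (8), the first two terms have total rank at most $2r(d+1)$. After removing at most $6r$ eigencomponents, the rest has spectral norm at most $c_0se^{-\sqrt d}$. With $k_d=2r(d+4)$, we obtain

$$\sigma_{k_d+1}(T)\le2c_0e^{-\sqrt d}/r\qquad\text{for every }d\ge1.$$

Summing over consecutive blocks of $2r$ indices gives

$$\sum_{j>k_d}\sigma_j(T)\le\eta_d:=4c_0\sum_{i\ge d}e^{-\sqrt i}=O\big(e^{-\sqrt d/2}\big).$$

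**The core.** Order the eigenvalues of $T$ by decreasing absolute value. Let $N\succeq0$ collect the positive eigencomponents after the first $k_d$. Then $\operatorname{tr}N\le\eta_d$, and $T-N$ has at most $k_d$ positive eigenvalues.

Apply Lemma 3 to $\mathbf X_+$ and $\mathbf D_++N$, and set $W=\pi(\mathbf X_+-E)$. Then $\operatorname{rank}W\le k_d$. By (9),

$$\|W\|\le\|X\|-\operatorname{tr}E,\qquad\|X-W\|\le\operatorname{tr}E,$$

$$\|W-U\|=\|\pi(\mathbf D_++N-E)-\pi(N)\|\le1+2\eta_d-\operatorname{tr}E .$$

Together with the triangle inequality, these bounds show that $W$ is a $(1+2\eta_d)$-core of $X$.

Since $(1+2\eta_d)^{-2}\ge1-4\eta_d$, Lemma 1 with a rank-one atom gives a $4\eta_d$-approximate step of rank at most $k_d+1$. Some $d=O(\log^2(1/\varepsilon))$ ensures $4\eta_d\le\varepsilon$. □

### 5.7 Proof of Theorem 3: Lower bound

**Lemma 4.** *Let $J,Y$ be symmetric with $J^2=I$, and let $\gamma=\|Y\|-\langle J,Y\rangle$. Then $\|JY-YJ\|\le\sqrt{8\gamma\|Y\|}$.*

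*Proof.* Write $Y=\sum_iy_iq_iq_i^T$ with orthonormal $q_i$, and put $\kappa_i=q_i^TJq_i$. The commutator of $J$ with $q_iq_i^T$ has nuclear norm $2\sqrt{1-\kappa_i^2}$. This is at most $\sqrt{8(1-\kappa_i\operatorname{sign}y_i)}$. Sum with weights $|y_i|$ and apply the Cauchy–Schwarz inequality. □

**The instance.** Fix an integer $m\ge1$. Let $\nu=rm$ and $s_j=\frac12e^{-(j-1)/\sqrt m}$ for $1\le j\le m$. Define the $\nu\times\nu$ matrices

$$S=\operatorname{diag}(s_j)\otimes I_r,\qquad C=(I-S^2)^{1/2},\qquad K=K_0\otimes I_r,\quad (K_0)_{jk}=\frac{\sqrt{s_js_k}}{s_j+s_k}.$$

The scaled Cauchy matrix $K_0$ is positive definite, and $\operatorname{tr}K=\nu/2$. The matrix $V=SK+KS=(\sqrt{s_js_k})\otimes I_r$ is positive semidefinite of rank $r$, with trace at most $\nu/2$. Put

$$J_\pm=\begin{pmatrix}\pm S&C\\C&\mp S\end{pmatrix},\qquad G=\begin{pmatrix}K&0\\0&0\end{pmatrix},$$

$$X=J_+G+GJ_+=\begin{pmatrix}V&KC\\CK&0\end{pmatrix},\qquad D=J_-G+GJ_-=\begin{pmatrix}-V&KC\\CK&0\end{pmatrix}.$$

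Here the subscripts of $J_\pm$ are only labels, and $J_\pm^2=I$. Since $J_+X=G+J_+GJ_+\succeq0$, the matrix $X$ commutes with $J_+$, and $\|X\|=\langle J_+,X\rangle=\nu$. Likewise, $D$ commutes with $J_-$, and $\|D\|=\langle J_-,D\rangle=\nu$. We take

$$U=X-D=\begin{pmatrix}2V&0\\0&0\end{pmatrix},\qquad Z=-(J_++J_-),\qquad L=1/\nu,$$

and either $g=\iota_{\nu B}$ or $g=\|\cdot\|$. Note that $U\succeq0$, $\operatorname{rank}U=r$ and $\|U\|\le\nu$.

**Near-optimality determines a block.** For any $Y$, define the nonnegative gaps

$$\gamma_+=\|Y\|-\langle J_+,Y\rangle,\qquad\gamma_-=\|Y-U\|-\langle J_-,Y-U\rangle .$$

Expanding $Q$ gives

$$Q(Y)-Q(X)=\gamma_++\gamma_-+\big[g(Y)-g(X)-\|Y\|+\nu\big]+\frac{(\|Y-U\|-\nu)^2}{2\nu}.\tag{10}$$

The bracket is nonnegative for both priors, so $X$ minimizes $Q$. Taking $Y=U$ and using $\langle J_+,U\rangle\ge0$ gives $|Q(X)|\le3\nu/2$.

Let $Y_0$ be an $\varepsilon$-approximate step. Since $Q$ is convex and invariant under transposition, $Y=(Y_0+Y_0^T)/2$ is also one, and $\operatorname{rank}Y\le2\operatorname{rank}Y_0$. By (10),

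$$\gamma_\pm\le3\varepsilon\nu/2,\qquad\|Y-U\|\le3\nu,\qquad\|Y\|\le4\nu .$$

Put $\Delta=Y-X=(Y-U)-D$. Lemma 4, applied to $(J_+,Y)$ and to $(J_-,Y-U)$, gives

$$\|J_\pm\Delta-\Delta J_\pm\|\le7\nu\sqrt\varepsilon .$$

The difference of these two commutators has upper right block $2(S\Delta_{12}+\Delta_{12}S)$. Hence $\|S\Delta_{12}+\Delta_{12}S\|\le7\nu\sqrt\varepsilon$. Now

$$\Delta_{12}=\int_0^\infty e^{-tS}(S\Delta_{12}+\Delta_{12}S)e^{-tS}\,dt\qquad\text{and}\qquad2s_m\ge e^{-\sqrt m}.$$

We conclude that

$$\|Y_{12}-KC\|\le7\nu\sqrt\varepsilon\,e^{\sqrt m}.\tag{11}$$

For $\varepsilon=0$, the block $Y_{12}=KC$ is invertible, so $\operatorname{rank}Y_0\ge\nu/2$. With $r=1$ and $n=2m$, this proves the claim on exact steps.

**The block is far from low rank.** The Cauchy determinant formula gives

$$(K_0^{-1})_{jj}=2\prod_{k\ne j}\Big(\frac{s_j+s_k}{s_j-s_k}\Big)^2\le2\prod_{i\ge1}\coth^4\frac{i}{2\sqrt m}\le2e^{\pi^2\sqrt m}.$$

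The last step compares the sum of logarithms with $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$. Since $\lambda_{\min}(K_0)\ge1/\operatorname{tr}K_0^{-1}$ and $C\succeq I/2$, we get $\sigma_{\min}(KC)\ge e^{-\pi^2\sqrt m}/(4m)$.

Suppose that $\operatorname{rank}Y\le\nu/2$. By the Eckart–Young–Mirsky theorem, the left side of (11) is at least $\frac\nu2\sigma_{\min}(KC)$. Therefore

$$\sqrt\varepsilon\ \ge\ \frac{e^{-(\pi^2+1)\sqrt m}}{56\,m}\ >\ e^{-16\sqrt m},$$

where we used $m\le e^{\sqrt m}$ and $56<e^{4.1\sqrt m}$. Hence, if $\varepsilon\le e^{-32\sqrt m}$, every $\varepsilon$-approximate step has rank greater than $rm/4$.

For $\varepsilon\le e^{-32}$, take $m=\lfloor(\log(1/\varepsilon)/32)^2\rfloor$. For $e^{-32}<\varepsilon\le1/2$, it suffices to show $R(r,\varepsilon)\ge r$. Keep $U$, and take $Z=0$ for the ball or $Z=-I$ for the penalty. Then $Q(Y)\ge\frac L2\|Y-U\|^2$, so $U$ is the only approximate step. □

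### 5.8 Proof of Corollary 1

Let $e_k=F(X^k)-F^\star$, and let $X^\star$ be a minimizer nearest to $X^k$. Smoothness gives $e_{k+1}\le e_k+Q(X^{k+1})\le e_k+(1-\varepsilon)\min Q$. Convexity and the growth condition give

$$Q\big(X^k+\alpha(X^\star-X^k)\big)\le-\alpha e_k+\alpha^2Le_k/\mu\qquad(0\le\alpha\le1).$$

Taking $\alpha=\min\{1,\mu/(2L)\}$ proves the rate. The rank bounds follow from Theorem 2 and Remark 1. □
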